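# On Decidability of Existence of Nonblocking Supervisors Resilient to Smart Sensor Attacks with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smart sensor attack on a discrete event system alters observations so that damage becomes possible while the supervisor notices nothing. Su showed that it is decidable whether one nonblocking supervisor resists all finite-state attacks of this kind. When none does, a designer may still hope to make attacks arbitrarily expensive. We call a plant *hardenable* if, for every $k$, some safe nonblocking finite-state supervisor resists all smart weak attacks with at most $k$ states. An eight-state plant is hardenable although it has no resilient supervisor. Our main result is that hardenability is undecidable, in fact $\Pi^0_1$-complete, for every fixed bound $n\ge1$ on the length of the string that replaces an observation. This holds for fully observable plants with one uncontrollable event, and for fully controllable plants with one unobservable event. Each single $k$ can be decided, but the memory threshold at which all supervisors fail has, when finite, no computable bound in the size of the plant. For $n=1$ the result is sharp: when all events are controllable and observable, hardenability is EXPTIME-complete.

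## 1 Introduction

A supervisor knows its plant only through sensor readings. An attacker who rewrites these readings can have a legitimate command issued at the wrong moment, and can remain hidden as long as the forged readings look normal. In the Ramadge–Wonham framework [1], such covert and damaging manipulations are called *smart sensor attacks* [2, 3].

Two lines of work address them. The first synthesizes an attack on a given closed loop [2, 4]. The second synthesizes a defence. It includes supervisors for a prescribed attack model [5, 6], synthesis with state bounds fixed in advance [7], and fortification against covert actuator attacks [8]. The work closest to this paper is that of Su [3]. It characterizes attackability by *risky pairs*, each consisting of a damage string and a plausible observation whose commands permit that string. It then shows that the existence of a nonblocking supervisor resilient to all regular smart sensor attacks is decidable.

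The attack that [3] derives from a risky pair memorizes the pair, so its size depends on the supervisor. A negative answer to the resilience question therefore leaves two possibilities. Either attacks of one fixed size suffice against all supervisors, or the designer can push the required size beyond every bound. In the second case we call the plant *hardenable*. Can the two cases be told apart? Opponents with a given memory bound have been studied in reactive synthesis [9, 10], and the advantage of a larger automaton over a smaller one is a classical theme in repeated games [11]. To our knowledge, hardenability has not been considered.

Our first contribution is to show that hardenability is undecidable, even with full observation and a single uncontrollable event, or with full control and a single unobservable event. The reason is that an attack can record choices made by the plant and use them later as guesses about future commands. Its memory then behaves like an integer vector under linear maps with rounding. Our second contribution is to show that, if each observation is replaced by at most one event, the problem becomes EXPTIME-complete when all events are controllable and observable. This part uses the population control theorem of Bertrand et al. [12]. Throughout, attacks are weak and no event is protected, as in the main setting of [3].

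Section 2 gives an example, and Section 3 states the problem. Section 4 relates attack memory to rounded linear systems. Sections 5 and 6 contain the undecidability and decidability results, and Section 7 concludes. The longer proofs are in the Appendix.

## 2 A motivation example – laps on a ring road

As in the navigator example of [3], consider a car that follows commands while its position reports are spoofed. All events are controllable and observable, and each report can be replaced by at most one event. The initial state is 0, the destination is 3, and the trap is 7. The intended roads are

$$0\xrightarrow{b}1,\qquad 1\xrightarrow{a}2\xrightarrow{g}1,\qquad 2\xrightarrow{c}3,$$

and the other roads are

$$1\xrightarrow{b}4,\qquad 4\xrightarrow{a}5\xrightarrow{g}4,\qquad 5\xrightarrow{a}6\xrightarrow{c}7.$$

Every nonblocking supervisor allows a route $b(ag)^mac$. An attacker who deletes the first $b$ and the first $a$ after lap $m$ lets the car execute $bb(ag)^maac$, which ends in the trap. If the attacker falls silent whenever the car deviates from this string, the supervisor receives only prefixes of the route. Hence no nonblocking supervisor is resilient.

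However, the attacker has to count the laps. Suppose the supervisor enables only the next event of $b(ag)^kac$, and disables everything after an unexpected report. No command can be skipped, so the only possible damage string is $bb(ag)^kaac$. Let $y_i$ be the attacker's state after $bb(ag)^i$. It must forward $a$ in $y_0,\dots,y_{k-1}$ and delete $a$ in $y_k$. But $y_{i+1}$ is a function of $y_i$, so with at most $k$ states we have $y_k=y_i$ for some $i<k$. Thus $k$ laps defeat every attacker with at most $k$ states.

## 3 A smart sensor attack model with bounded memory

### 3.1 Preliminaries on supervisory control

A finite alphabet $\Sigma$ is partitioned into controllable and uncontrollable events, $\Sigma_c$ and $\Sigma_{uc}$, and into observable and unobservable events, $\Sigma_o$ and $\Sigma_{uo}$. The projection $P_o:\Sigma^*\to\Sigma_o^*$ erases unobservable events. We write $\epsilon$ for the empty string and $t\le w$ if $t$ is a prefix of $w$.

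A *plant* is a deterministic finite automaton $G=(X,\Sigma,\xi,x_0,X_m)$, with partial transition function $\xi$, together with a set $X_d\subseteq X$ of damage states. Its closed and marked languages are $L(G)$ and $L_m(G)$. The set $L_{dam}$ consists of the strings leading to $X_d$. Any regular damage language can be put in this form by a product construction.

A *supervisor* is a map $V:\Sigma_o^*\to\Gamma$, where $\Gamma=\{\gamma\subseteq\Sigma\mid\Sigma_{uc}\subseteq\gamma\}$. The language $L(V/G)$ is the least one that contains $\epsilon$ and contains $s\sigma$ whenever

$$s\in L(V/G),\qquad s\sigma\in L(G),\qquad \sigma\in V(P_o(s)).$$

We call $V$ *admissible* if it is

- finite-state: it is computed by a finite automaton with outputs in $\Gamma$;
- nonblocking: every string of $L(V/G)$ extends to one in $L(V/G)\cap L_m(G)$;
- safe: $L(V/G)\cap L_{dam}=\varnothing$.

### 3.2 Attacks and hardenability

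Fix $n\ge1$ and let $\Delta_n=\{t\in\Sigma_o^*\mid |t|\le n\}$. An *attack* is a finite transducer $A=(Y,\eta,\lambda,y_0)$ with total maps $\eta:Y\times\Sigma_o\to Y$ and $\lambda:Y\times\Sigma_o\to\Delta_n$. We extend both maps to strings by concatenating outputs, and put $A(t)=\lambda(y_0,t)$.

**Definition 1** (after [3]). An attack $A$ is a *smart (weak) attack* on $V$ if

1. it is covert: $A(P_o(L(V\circ A/G)))\subseteq P_o(L(V/G))$;
2. it inflicts damage: $L(V\circ A/G)\cap L_{dam}\ne\varnothing$. □

In [3], the definition of covertness uses the language of an automaton realizing $V$, while risky pairs use $P_o(L(V/G))$. We adopt the latter, which does not depend on a realization.

**Definition 2.** A supervisor is *$k$-resilient* if there is no smart attack on it with $|Y|\le k$. It is *resilient* if it is $k$-resilient for all $k$. A plant is *hardenable* if for every $k\ge1$ it has an admissible $k$-resilient supervisor. Otherwise, the least $k$ for which it has none is its *memory threshold*. □

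Up to renaming states, there are finitely many attacks of each size. So a plant is hardenable if and only if, for every finite set of attacks, there is an admissible supervisor on which none of them is smart.

**Problem 1.** Given a plant, decide whether it is hardenable. □

A single value of $k$ can be handled by standard means. Rabin's theorem [13] states that satisfiability of a monadic second-order (MSO) formula over finitely labelled full trees of finite degree is decidable. It also yields a finite-state satisfying labelling whenever there is any.

**Theorem 1.** Given $G$, $n$ and $k$, it is decidable whether an admissible $k$-resilient supervisor exists, and one can be computed if so. □

*Proof.* Regard $V$ as a labelling of the tree $\Sigma_o^*$. For an attack $A$, let $(U_{x,y})$ be the least family of sets of nodes such that $\epsilon\in U_{x_0,y_0}$ and

$$t\in U_{x,y},\ \ \sigma\in V(t),\ \ \xi(x,\sigma)=x'\quad\Longrightarrow\quad t\,\lambda(y,P_o(\sigma))\in U_{x',\,\eta(y,P_o(\sigma))}.$$

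This family is MSO-definable from $V$. The set $U_{x,y}$ contains exactly the strings that the supervisor can have received when the plant is in $x$ and the attack is in $y$. The identity attack similarly gives sets $U_x$, and defines reachability between pairs $(t,x)$ in the unattacked loop. Hence safety and nonblockingness are MSO-definable.

Covertness means $\bigcup U_{x,y}\subseteq\bigcup U_x$. Damage means that some $U_{x,y}$ with $x\in X_d$ is nonempty. Apply Rabin's theorem to the formula stating that $V$ is safe and nonblocking and that none of the finitely many attacks with at most $k$ states is smart. ∎

## 4 A counting model for the memory of an attack

In this section all events are observable.

### 4.1 Routes and filters

A *route* is a string in $L_m(G)$ with no prefix in $L_{dam}$. For every admissible $V$, the language $L(V/G)$ contains a route. For any string $w$, define

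$$V_w(t)=\begin{cases}\Sigma_{uc}\cup\{\sigma\}&\text{if }t\sigma\le w\text{ for an event }\sigma,\\ \Sigma_{uc}&\text{otherwise.}\end{cases}$$

A *filter* is an attack that forwards or deletes each event, that is, $\lambda(y,\sigma)\in\{\sigma,\epsilon\}$. It *falls silent* by entering a state in which it deletes all events forever. A filter $F$ *breaks* a route $w$ if some $s\in L(V_w\circ F/G)\cap L_{dam}$ satisfies $F(s)\le w$.

**Proposition 1.** For every filter $F$ there is a filter $\hat F$ that is a smart attack on every $V$ for which $L(V/G)$ contains a route broken by $F$. □

*Proof.* The filter $\hat F$ runs $F$ and stores $x=\xi(x_0,t)$, where $t$ is its output so far. It falls silent instead of forwarding an event undefined at $x$. A forwarded event $\sigma$ has just been executed, so $\sigma\in V(t)$. By induction all outputs lie in $L(V/G)$, and $\hat F$ is covert.

Let $s$ witness that $F$ breaks $w\in L(V/G)$. Along $s$ all outputs are prefixes of $w$, so $\hat F$ agrees with $F$. Since $V_w(t)\subseteq V(t)$ for $t\le w$, we get $s\in L(V\circ\hat F/G)$. ∎

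### 4.2 Rounded systems

**Definition 3.** A *rounded system* $\mathcal M$ consists of a finite set $Q$, an element $q_0\in Q$, a finite alphabet $\Lambda$, an integer $d\ge1$, and matrices $M_a\in\mathbb N^{Q\times Q}$ for $a\in\Lambda$. For a row vector $v\in\mathbb N^Q$ and an integer $K\ge1$, put

$$v\cdot a=\lfloor vM_a/d\rfloor,\qquad v*_Ka=\min(K,\,v\cdot a),$$

both componentwise. Extend these operations to words, and let $e$ be the unit vector at $q_0$. The system is

- *mortal* if for every $K$ there is $\alpha\in\Lambda^*$ with $(Ke)\cdot\alpha=0$;
- *sustainable* if there is $K$ with $(Ke)*_K\alpha\ne0$ for all $\alpha\in\Lambda^*$. □

We build a plant $G(\mathcal M,n)$. Let $r(q,a)$ be the sum of row $q$ of $M_a$. Choose a list $\delta(q,a,i)$, $0\le i<r(q,a)$, in which each $q'$ occurs $M_a(q,q')$ times. Let $R\ge1$ bound all $r(q,a)$, and put $N=n(R+1)$.

The events are $u$, $b$ and, for each *phase* $p$ modulo $N$,

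$$a_p\ \ (a\in\Lambda),\qquad g_p,\qquad z_p\ \ (z\in\{0,\dots,d-1\}^Q),\qquad c_p.$$

Only $u$ is uncontrollable. The initial state is $x_0$, the only marker state is $x_m$, and the only damage state is $x_d$. The *nominal* transitions are

$$x_0\xrightarrow{b}\ell_0,\qquad \ell_p\xrightarrow{a_p}\ell'_p\xrightarrow{g_p}\ell''_p\xrightarrow{z_p}\ell_{p+1},\qquad \ell_p\xrightarrow{c_p}x_m.$$

The remaining transitions are

$$\ell_0\xrightarrow{b}x_1,\qquad x_1\xrightarrow{b}x_1,\qquad x_1\xrightarrow{u}x_2\xrightarrow{b}(q_0)_0,$$

$$\begin{aligned}
(q)_p&\xrightarrow{a_p}(q,a,0)_p&&\text{if }r(q,a)>0,\\
(q,a,i)_p&\xrightarrow{u}(q,a,i+1)_p&&\text{if }i+1<r(q,a),\\
(q,a,i)_p&\xrightarrow{g_p}[\delta(q,a,i),0]_p,\\
[q,j]_p&\xrightarrow{g_p}[q,j+1]_p&&\text{if }j+1<d,\\
[q,j]_p&\xrightarrow{z_p}(q)_{p+1}&&\text{if }z(q)=j,\\
(q)_p&\xrightarrow{c_p}x_d.
\end{aligned}$$

We omit phases when the context determines them. The routes are the strings $bB_0\cdots B_{l-1}c$, where each *block* $B_m$ has the form $agz$. The *label* of a route is the word in $\Lambda^*$ formed by the first letters of its blocks. Since $u$ is undefined at nominal states, $V_w$ is admissible for every route $w$.

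A damage string consists of a prefix $b^{\iota+2}ub$ with $\iota\ge0$, a sequence of *segments* $au^ig^{j+1}z$, and a final $c$. In a segment, the plant chooses $i$, which accounts for multiplication by $M_a$. The attack chooses $j$ by deleting reports of $g$. It must guess $z(q)$ before $z$ is revealed, which accounts for division by $d$. The phases prevent it from skipping commands.

**Theorem 2.** The following hold for $G(\mathcal M,n)$.

(a) If $\mathcal M$ is mortal, then for every finite set of attacks there is a route $w$ such that none of them inflicts damage under $V_w$, covertly or otherwise.

(b) For every $K\ge1$ there is a filter $F_K$ that breaks every route whose label $\alpha$ satisfies $(Ke)*_K\alpha\ne0$. □

## 5 Undecidability of hardenability

An instance of the *infinite Post correspondence problem* is a pair of non-erasing morphisms $f_1,f_2:\Lambda_0^*\to\{0,1\}^*$. A solution is an infinite word $\omega$ with $f_1(\omega)=f_2(\omega)$. The existence of a solution is undecidable [14], and is $\Pi^0_1$-complete [15], that is, complete among complements of recursively enumerable sets.

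**Theorem 3.** From such an instance one can compute a rounded system with $|Q|=25$ and the following properties.

(a) If the instance has a solution, the system is mortal.

(b) If it has none, the system is sustainable.

(c) In both cases, for every word $\alpha$ there is $K$ with $(Ke)*_K\alpha\ne0$. □

The proof encodes words as probabilities, a device from the undecidability theory of probabilistic automata (see [16]). Here it is combined with rounding. Without rounding, a round of the system never loses weight. Along a solution, its surplus tends to zero and rounding causes a net loss. If there is no solution, a sufficient surplus is secured within boundedly many steps, before any rounding occurs.

**Theorem 4.** For every fixed $n\ge1$, hardenability is $\Pi^0_1$-complete. It is $\Pi^0_1$-hard for each of the following classes:

(i) plants with $\Sigma_{uo}=\varnothing$ and $|\Sigma_{uc}|=1$;

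(ii) plants with $\Sigma_{uc}=\varnothing$ and $|\Sigma_{uo}|=1$.

Hardness holds even for plants that have admissible supervisors, none of which is resilient. □

*Proof.* Membership in $\Pi^0_1$ follows from Theorem 1. For (i), take $\mathcal M$ from Theorem 3 and consider $G(\mathcal M,n)$.

If the instance has a solution, the plant is hardenable by Theorems 3(a) and 2(a). If it has none, Theorems 3(b) and 2(b) give one filter that breaks all routes. By Proposition 1, one attack is then smart on all admissible supervisors, so the plant is not hardenable.

In both cases, every route is broken by some filter, by Theorems 3(c) and 2(b). Hence no admissible supervisor is resilient. Part (ii) is proved in the Appendix. ∎

**Corollary 1.** For each $n\ge1$ and either class in Theorem 4, no computable function of $|X|+|\Sigma|$ bounds the memory threshold of all plants that are not hardenable. □

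*Proof.* Applying Theorem 1 with $k$ equal to such a bound would decide hardenability. ∎

## 6 Decidability for fully controllable and observable plants

In the *$m$-population game* on a complete nondeterministic finite automaton, $m$ tokens start in the initial state. In each round, Controller chooses a letter, and Agents moves every token along a transition with that letter. Controller wins if at some time all tokens are in a given target state. Bertrand et al. [12, Theorem 2.5] proved that deciding whether Controller wins for every $m$ is EXPTIME-complete.

When all events are controllable and observable, an attack produces a single run under $V_w$. The plant then offers no choices to record, and each attack behaves like one token.

**Theorem 5.** For $n=1$ and plants with $\Sigma_{uc}=\Sigma_{uo}=\varnothing$, hardenability is EXPTIME-complete. □

Together with Theorem 4, this gives a complete classification for $n=1$.

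**Corollary 2.** Let $n=1$ and fix $i,j\ge0$. Hardenability of plants with at most $i$ uncontrollable and at most $j$ unobservable events is decidable if and only if $i=j=0$. □

## 7 Conclusions

It is decidable whether smart weak sensor attacks can be excluded altogether [3], and whether those of a given size can be excluded. We have shown that it is undecidable whether they can be forced to be arbitrarily large. One uncontrollable or one unobservable event suffices for this, and for $n=1$ the remaining case is EXPTIME-complete. We leave open the case of fully controllable and observable plants with $n\ge2$, and the corresponding question for the strong attacks of [3].

## Appendix

### 1. Proof of Theorem 2

**(a)** We first show that a damaging attack must follow the route in step. Let $w$ be a route, $A$ an attack, and $s\in L(V_w\circ A/G)\cap L_{dam}$. When a controllable event $\sigma$ of $s$ occurs, the output $t$ produced so far satisfies $t\sigma\le w$. Call $|t|$ the *position* of this occurrence.

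Give $b$ rank $0$, give $a_p$ and $c_p$ rank $3p+1$, give $g_p$ rank $3p+2$, and give $z_p$ rank $3p+3$. By the form of $w$, position and rank agree modulo $3N$.

Consecutive controllable events of $s$ are separated by at most $R$ occurrences of $u$. So the position increases between them by at most $n(R+1)=N$. By the form of damage strings, the rank increases modulo $3N$ by 0 if the two events are equal, and by 1 otherwise. The position therefore increases by exactly 0 or 1, respectively.

The first $b$ has position 0. It follows that $s$ has one segment for each block of $w$, with the same events $a,g,z$. Suppose a segment $au^ig^{j+1}z$ begins in attack state $y$. Then $\lambda(y,au^ig^h)$ has length 1 for $0\le h\le j$, and length 2 for $h=j+1$. Hence

$$j=J(y,a,i):=\min\{j'\ge0\mid |\lambda(y,au^ig^{j'+1})|\ge2\},\tag{1}$$

where $\min\varnothing=\infty$. The function $J$ depends on the phase, but not on $z$.

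Now take a nonempty finite set of attacks. Let $Y$ be the disjoint union of their state sets, with the induced maps $\eta$ and $\lambda$, and let $K=|Y|$. Choose $\alpha$ with $(Ke)\cdot\alpha=0$, and let $v_m$ be the vector reached after the first $m$ letters of $\alpha$. We construct a route with label $\alpha$, together with sets $Y_m(q)\subseteq Y$ satisfying $|Y_m(q)|\le v_m(q)$.

Put $Y_0(q_0)=Y$ and $Y_0(q)=\varnothing$ for $q\ne q_0$. Given $Y_m$, let $a$ be the next letter of $\alpha$, and define

$$E(q')=\{(q,y,i)\mid y\in Y_m(q),\ \delta(q,a,i)=q'\}.$$

Then $|E(q')|\le(v_mM_a)(q')$. By the pigeonhole principle, $J(y,a,i)$ takes some value in $\{0,\dots,d-1\}$ on at most $\lfloor|E(q')|/d\rfloor$ of these triples. Let $z(q')$ be such a value. Having done this for all $q'$, put $B_m=agz$ and

$$Y_{m+1}(q')=\{\eta(y,au^ig^{z(q')+1}z)\mid(q,y,i)\in E(q'),\ J(y,a,i)=z(q')\}.$$

Then $|Y_{m+1}(q')|\le v_{m+1}(q')$.

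Let $w=bB_0\cdots B_{|\alpha|-1}c$, and suppose one of the attacks produces a damage string under $V_w$. By (1) and induction on $m$, if the plant is in $(q)$ after $m$ segments, then the attack is in a state of $Y_m(q)$. For $m=|\alpha|$ all these sets are empty, a contradiction.

**(b)** Between segments, $F_K$ stores a triple $(v,q,\iota)$ with $v\in\{0,\dots,K\}^Q$ and $0\le\iota<v(q)$. It falls silent in every situation not described below.

On the initial string $b^{\iota+2}ub$ with $\iota<K$, it forwards only the last $b$ and stores $(Ke,q_0,\iota)$.

For each $v$, $a$ and $q'$, fix a numbering by $0,\dots,(vM_a)(q')-1$ of the set

$$\{(q,\iota,i)\mid\iota<v(q),\ \delta(q,a,i)=q'\}.$$

From $(v,q,\iota)$, the filter forwards $a$, and deletes and counts the $i$ occurrences of $u$. At the first $g$, it computes $q'=\delta(q,a,i)$ and $v'=v*_Ka$. It writes the number of $(q,\iota,i)$ as $d\iota'+j$ with $0\le j<d$. If $\iota'<v'(q')$, it deletes $j$ occurrences of $g$, forwards the next one, forwards the following $z$, and stores $(v',q',\iota')$. All this needs finitely many states.

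Fix a route $w$ with label $\alpha$. Let $v_m$ now be the vector reached from $Ke$ under $*_K$ after $m$ letters. We claim that, for every $q$ and every $\iota<v_m(q)$, some string of $L(V_w\circ F_K/G)$ produces the output $bB_0\cdots B_{m-1}$ and leaves the plant in $(q)$ and the filter in $(v_m,q,\iota)$.

For $m=0$, take $b^{\iota+2}ub$. For the induction step, let $B_m=agz$ and $\iota'<v_{m+1}(q')$. Then

$$d\iota'+z(q')<d\,v_{m+1}(q')\le(v_mM_a)(q').$$

So $d\iota'+z(q')$ is the number of a triple $(q,\iota,i)$. Extend the string for $(q,\iota)$ by $au^ig^{z(q')+1}z$. Each of these events is defined in the plant and enabled when it occurs, and the filter ends in $(v_{m+1},q',\iota')$. This proves the claim.

If $v_{|\alpha|}\ne0$, the plant can thus be in a state $(q)$ when $c$ is enabled. Hence $F_K$ breaks $w$. ∎

### 2. Proof of Theorem 3

For a finite or infinite binary word $t=t_1t_2\cdots$, put $\operatorname{val}(t)=\sum_i t_i3^{-i}$. This map is injective on infinite words. For finite $t$ we have $\operatorname{val}(tt')=\operatorname{val}(t)+3^{-|t|}\operatorname{val}(t')$ and $\operatorname{val}(t)+3^{-|t|}\le1$.

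For $a\in\Lambda_0$, define a stochastic matrix $C_a$ on the states $\{0,1,2,+,-\}$ as follows.

- The states $+$ and $-$ are absorbing.
- State 1 stays with probability $3^{-|f_1(a)|}$, moves to $+$ with probability $\operatorname{val}(f_1(a))$, and otherwise moves to $-$.
- State 2 stays with probability $3^{-|f_2(a)|}$, moves to $-$ with probability $\operatorname{val}(f_2(a))$, and otherwise moves to $+$.
- Row 0 is the average of rows 1 and 2.

Let $\pi_\alpha$ be the distribution reached from state 0 by $\alpha\in\Lambda_0^*$, and put $\varphi_\alpha=\pi_\alpha(+)$ and $\psi_\alpha=\pi_\alpha(-)$. For $\alpha\ne\epsilon$, induction gives

$$\begin{aligned}
2\varphi_\alpha&=1+\operatorname{val}(f_1(\alpha))-\operatorname{val}(f_2(\alpha))-3^{-|f_2(\alpha)|},\\
2\psi_\alpha&=1-\operatorname{val}(f_1(\alpha))+\operatorname{val}(f_2(\alpha))-3^{-|f_1(\alpha)|}.
\end{aligned}$$

Since the morphisms are non-erasing,

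$$0<1-\varphi_\alpha-\psi_\alpha\le3^{-|\alpha|}.\tag{2}$$

Along the prefixes of an infinite word $\omega$, both quantities are nondecreasing, and

$$\varphi_\alpha\to\frac{1+\theta}2,\qquad\psi_\alpha\to\frac{1-\theta}2,\qquad\theta=\operatorname{val}(f_1(\omega))-\operatorname{val}(f_2(\omega)).\tag{3}$$

Here $\theta=0$ exactly when $\omega$ is a solution.

Let $Q=\{0,1,2,+,-\}^2$, $q_0=(0,0)$, and $\Lambda=\Lambda_0\cup\{\#\}$. Let $d$ be a common denominator of the entries of the Kronecker products $C_a\otimes C_a$, and put $M_a=d\,(C_a\otimes C_a)$. Call $(+,-)$ and $(-,+)$ the *mixed* pairs. Put $M_\#(q,q_0)=2d$ if $q$ is not mixed, and let all other entries of $M_\#$ be zero. Thus $\#$ discards the weight on the mixed pairs, doubles the rest, and returns it to $q_0$.

The weight of $\pi_\alpha\otimes\pi_\alpha$ outside the mixed pairs is

$$1-2\varphi_\alpha\psi_\alpha\ge\tfrac12.\tag{4}$$

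**(a)** Let $\omega$ be a solution and $K\ge1$. Choose a prefix $\alpha$ of $\omega$ with $3^{|\alpha|}>K$, and put $v=(Ke)\cdot\alpha$. Then $v\le K(\pi_\alpha\otimes\pi_\alpha)$.

By (2), each entry of $v$ outside $\{+,-\}^2$ is an integer less than 1, and hence is zero. By (3), both $\varphi_\alpha$ and $\psi_\alpha$ are at most $\frac12$, and by (2) they are not both equal to $\frac12$. Therefore $v\cdot\#=K'e$ for an integer

$$K'\le2K(\varphi_\alpha^2+\psi_\alpha^2)<K.$$

At most $K$ such rounds lead to the zero vector.

**(b)** Suppose there is no solution. The words $\alpha\in\Lambda_0^*$ with $\varphi_\alpha^2+\psi_\alpha^2<\frac12$ form a prefix-closed set. By (3) it has no infinite branch, because $(1+\theta^2)/2>\frac12$ for $\theta\ne0$. By König's lemma it is finite. Choose $T$ larger than the length of all its words, and put $K=d^T$.

Let $\alpha\in\Lambda_0^*$. If $|\alpha|\le T$, neither rounding nor the cap $K$ has any effect, so

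$$(Ke)*_K\alpha=K(\pi_\alpha\otimes\pi_\alpha).$$

By (4), the weight outside the mixed pairs is at least $K/2$.

After $T$ letters, the entries at $(+,+)$ and $(-,-)$ alone sum to at least $K/2$. Further letters of $\Lambda_0$ cannot decrease either entry, because $M_a(q,q)=d$ for these two pairs. So the weight outside the mixed pairs is also at least $K/2$ when $|\alpha|>T$.

In all cases the vector is nonzero, and $\#$ takes it back to $Ke$ under $*_K$. Splitting an arbitrary word at its letters $\#$ shows that the system is sustainable.

**(c)** By (4), $eM_\alpha M_\#$ is a positive multiple of $e$ for every $\alpha\in\Lambda_0^*$, where $M_\alpha$ denotes the matrix product along $\alpha$. Hence $eM_\alpha\ne0$ for every $\alpha\in\Lambda^*$. So there is a path from $q_0$, labelled $\alpha$, whose matrix entries are all at least 1. With $K=d^{|\alpha|}$, the entry on this path after $m$ steps of $*_K$ is at least $d^{|\alpha|-m}$. ∎

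### 3. Proof of Theorem 4(ii)

Let $G=G(\mathcal M,n)$ be the plant of part (i), with alphabet $\Sigma$. We form $G'$ by adding an observable event $b'$ and an unobservable event $\mu$, and making all events controllable. We add states $x'_0,\dots,x'_6$, where $x'_0$ is the new initial state and $x'_6$ is marked. The new transitions are

$$x'_0\xrightarrow{\mu}x'_1\xrightarrow{\mu}x'_2,\qquad x'_1\xrightarrow{b'}x_0,\qquad x'_2\xrightarrow{b'}x'_3,$$

$$x'_3\xrightarrow{\mu}x'_4\xrightarrow{\mu}x'_5\xrightarrow{u}x'_6,\qquad x'_4\xrightarrow{\sigma}x'_3\quad(\sigma\in\Sigma\setminus\{u\}).$$

Their purpose is to make nonblockingness force $u$ to be enabled. Below, routes and $V_w$ refer to $G$.

**(1)** For a route $w$, put

$$V'_w(\epsilon)=\{\mu,b'\},\qquad V'_w(b't)=V_w(t)\cup\{\mu\},$$

and let $V'_w$ be empty elsewhere. Here $V_w(t)=\{u\}$ if $t$ contains $b'$. This supervisor is admissible: inside $G$ it allows only the prefixes of $w$, and from $x'_3,x'_4,x'_5$ it allows the path to $x'_6$.

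Suppose $\mathcal M$ is mortal. Given $k$, choose $w$ by Theorem 2(a) for all attacks on $G$ with at most $k$ states. Suppose an attack on $G'$ with at most $k$ states inflicts damage under $V'_w$. The damage string is $\mu b's$, where $s$ is a damage string of $G$. Since $s$ begins with $b$, the output on $b'$ must be exactly $b'$.

Start this attack in the state it reaches after $b'$, and replace $b'$ by $u$ in its outputs. The replacement changes no command, since neither event occurs in $w$. We obtain an attack with at most $k$ states that produces $s$ under $V_w$, a contradiction. So $G'$ is hardenable.

**(2)** Let $V'$ be any admissible supervisor of $G'$. Nonblockingness gives $\mu,b'\in V'(\epsilon)$. Hence $\mu b'\in L(V'/G')$, and so $\mu b'w\in L(V'/G')$ for some route $w$.

We show that $u\in V'(b't)$ for all $t\le w$. The state $x'_3$ is reachable with observation $b'$. Whenever it is reachable with observation $b't$, nonblockingness forces $\mu\in V'(b't)$. Then $x'_5$ is reachable, which forces $u\in V'(b't)$. If $t\sigma\le w$, the string $\mu\sigma$ leads back to $x'_3$ with observation $b't\sigma$. This completes the induction, and gives $V_w(t)\subseteq V'(b't)$ for all $t\le w$.

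Consider the attack that forwards $b'$ and then runs $\hat F_K$. When its output is $b't$, it forwards $\sigma$ only if $\sigma\in V'(b't)$ and $t\sigma\in L(G)$. By induction $\mu b't\sigma\in L(V'/G')$, so the attack is covert. As in Proposition 1, it inflicts damage if $F_K$ breaks $w$.

If $\mathcal M$ is sustainable, one $K$ serves for all $V'$, and $G'$ is not hardenable. In either case, Theorem 3(c) gives some $K$ for each $V'$, so no admissible supervisor is resilient. ∎

### 4. Proof of Theorem 5

Under $V_w$, each attack produces a single run. After the supervisor has received $t$ with $t\sigma\le w$, the plant repeats $\sigma$ as long as it is defined and deleted. If the attack emits $\sigma$, the supervisor advances. If it emits another event, everything is disabled for good. We say that the run *delivers* $t$ when the output becomes exactly $t$.

Finite reachability games are positionally determined. So if Controller does not win an $m$-population game, Agents has a strategy that depends only on the current configuration and letter, and that avoids the target configuration forever.

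**(1) Membership.** If $x_0\in X_d$, the answer is no. Otherwise, build an automaton over $\Sigma\cup\{\#\}$. Its states are two sinks, $\mathsf{win}$ and $\mathsf{lose}$, and the pairs $(x,x')$ with $x\in X\setminus X_d$ and $x'\in(X\setminus X_d)\cup\{\bot\}$. The first component is the state assumed by the supervisor, and the second is the actual state. The initial state is $(x_0,x_0)$ and the target is $\mathsf{win}$. The transitions from $(x,x')$ are as follows.

- On $\#$, go to $\mathsf{win}$ if $x\in X_m$, and to $\mathsf{lose}$ otherwise.
- On $\sigma$ with $\xi(x,\sigma)$ undefined or in $X_d$, go to $\mathsf{lose}$.
- On any other $\sigma$, there is a transition to $(\xi(x,\sigma),\bot)$. If $x'\ne\bot$, there is also one for each $j\ge1$ such that $x''=\xi(x',\sigma^j)$ is defined. It leads to $\mathsf{lose}$ if $x''\in X_d$, and to $(\xi(x,\sigma),x'')$ otherwise.

Exponents $j\le|X|$ suffice, so the construction takes polynomial time. We claim that $G$ is hardenable if and only if Controller wins for every $m$.

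For the IF part, take attacks $A_1,\dots,A_m$, and let Agents play as follows. Suppose the letters so far form a string $t\in L(G)$ with no prefix in $L_{dam}$. Token $i$ is placed

- in $\mathsf{lose}$, if $A_i$ inflicts damage under $V_t$;
- otherwise in $(\xi(x_0,t),x')$, if its run delivers $t$ with the plant in $x'$;
- otherwise in $(\xi(x_0,t),\bot)$.

These moves are legal by the description of runs above, and all other moves are forced. A winning strategy of Controller produces a word $w\#$ that takes all tokens to $\mathsf{win}$. Then $w$ is a route, $V_w$ is admissible, and no $A_i$ inflicts damage under it.

For the ONLY IF part, suppose Agents wins for some $m$, and fix a positional winning strategy. The filter $F_i$ stores a configuration of all $m$ tokens. On the first event $\sigma$ after the start or after a forwarded event, it updates the configuration according to the strategy. If token $i$ moves from $(x,x')$ to a pair with second component $\xi(x',\sigma^j)$, where $j\ge1$ is least, it deletes $j-1$ occurrences of $\sigma$ and forwards the next. In every other situation it falls silent.

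Let $w$ be a route. After $w\#$, some token $i$ is not in $\mathsf{win}$. Since $w$ is a route, this token entered $\mathsf{lose}$ through some $\xi(x',\sigma^j)\in X_d$, and its second component was never $\bot$. Under $V_w$, the filter $F_i$ leads the plant to $x'$ and then stays silent while $\sigma^j$ is executed. So it breaks $w$. By Proposition 1, on every admissible supervisor one of $\hat F_1,\dots,\hat F_m$ is smart. Thus $G$ is not hardenable.

**(2) Hardness.** Take a complete nondeterministic automaton with state set $Q$, alphabet $\Lambda$, initial state $q_0$ and target $q_f$. List the $a$-successors of $q$ as $\delta(q,a,1),\dots,\delta(q,a,r)$, where $r$ depends on $q$ and $a$. With new events $b,g,c$, build the plant

$$x_0\xrightarrow{b}\ell,\qquad\ell\xrightarrow{a}\ell'\xrightarrow{g}\ell,\qquad\ell\xrightarrow{c}x_m,\qquad\ell\xrightarrow{b}q_0,$$

$$q\xrightarrow{a}(q,a,1)\xrightarrow{a}\cdots\xrightarrow{a}(q,a,r),\qquad(q,a,j)\xrightarrow{g}\delta(q,a,j),\qquad q\xrightarrow{c}x_d\ \ (q\ne q_f).$$

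Its only marker state is $x_m$ and its only damage state is $x_d$. Its routes are the strings $b\,a_1g\cdots a_lg\,c$. Since $n=1$, no command can be skipped. A damage string under the supervisor of such a route therefore has the form $bb\,a_1^{j_1}g\cdots a_l^{j_l}g\,c$. It traces a path of the automaton that ends outside $q_f$.

Suppose Controller always wins, and take attacks $A_1,\dots,A_m$. After letters $a_1,\dots,a_h$, put $t=b\,a_1g\cdots a_hg$. As long as the run of $A_i$ under $V_t$ delivers $t$ with the plant in $Q$, Agents places token $i$ in that plant state. Once this fails, Agents moves the token arbitrarily. Controller gathers all tokens in $q_f$ after some word $a_1\cdots a_l$. If $A_i$ inflicted damage on the corresponding route, its token would have followed the plant throughout and ended outside $q_f$. So the plant is hardenable.

Conversely, suppose Agents has a positional winning strategy for some $m$. Let $F_i$ delete the first $b$, forward the second, and store the configuration of the game. When token $i$ is to move to $\delta(q,a,j)$, the filter forwards only the $j$-th occurrence of $a$, and then forwards $g$. It deletes $c$. After every word some token is outside $q_f$, so every route is broken by some $F_i$. By Proposition 1, the plant is not hardenable. ∎
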